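\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{How much can be gained by varying the number of inner iterations? Two-stage schemes for $K$-weak regular and for symmetric splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-stage scheme for $Ax=b$ combines an outer splitting $A=U-V$ with an inner splitting $U=F-G$. Its user must decide how many inner iterations to perform in each outer step. Suppose that a product with $V$ costs as much as $c$ inner iterations, where $c$ is a positive integer. Let $A$ be $K$-monotone for a proper cone $K$, let the outer splitting be $K$-regular, and let the inner one be $K$-weak regular of either type. We prove that, on each individual problem, the fixed choice of $c+1$ inner iterations matches the error matrix of every other sequence of choices, in the order of $K$, with at most $2-1/(c+1)$ times its work. Already for $M$-matrices, this factor cannot be lowered by tuning a fixed count to the matrix, or by any adaptive randomized zero-respecting solver. We also find the exact factor when $V$ is a sum of $K$-nonnegative terms with different costs. No constant factor exists when $A$ is symmetric positive definite and $V$, $G$ are positive semidefinite. There the largest gain of non-stationary over stationary schemes, at energy norm accuracy $\eps\le 1/2$, has exact order $\log(1/\eps)$, and this order is attained by $3\times3$ matrices. Moreover, cycling through one, two and three inner iterations can be faster than exact inner solves by a power of the dimension.
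\end{abstract}

\begin{keyword}
Two-stage iteration; Number of inner iterations; Proper cone; $K$-weak regular splitting; Comparison theorem; Positive definite matrix; Next generation matrix.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider a real non-singular system
\begin{equation}\label{sys}
Ax=b
\end{equation}
of order $n$, together with an outer splitting $A=U-V$ and an inner splitting $U=F-G$. In its $k$-th outer step, the two-stage scheme of Nichols \cite{Ni} forms $Vx_{k-1}+b$. It then applies $s_k\ge1$ iterations of the inner splitting to $Uy=Vx_{k-1}+b$, starting at $x_{k-1}$. With $H=F^{-1}G$, this gives
\begin{equation}\label{two}
x_k=T_{s_k}x_{k-1}+P_{s_k}^{-1}b,\qquad
P_s^{-1}=\sum_{j=0}^{s-1}H^jF^{-1},\qquad T_s=I-P_s^{-1}A .
\end{equation}
The scheme is \emph{stationary} if $s_k$ does not depend on $k$.

Convergence for any number of inner iterations was studied by Lanzkron, Rose and Szyld \cite{LRS} and by Frommer and Szyld \cite{FS}. It holds for monotone $A$ when the outer splitting is regular and the inner one is weak regular of type I. Shekhar, Mishra and Mishra \cite{SMM} moved this theory to a proper cone $K$, and treated inner splittings of type II under the condition $VF^{-1}G=GF^{-1}V$. A parallel theory exists for positive definite matrices; see \cite{CMP}.

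These results leave the choice of $s_k$ open. The comparison theorems of \cite{LRS,CMP} give conditions under which more inner iterations mean a smaller spectral radius. Those of \cite{SMM} compare two splittings with the same $s_k$. Neither kind charges for the inner iterations. Work is taken into account by Giladi, Golub and Keller \cite{GGK}, who found for the inexact Chebyshev method that a constant inner tolerance is best among slowly varying ones. For inexact optimization methods, \cite{MAB,VG} select the inner accuracies by optimizing an upper bound on the error. Our question concerns the true errors on a given problem: \emph{how much better than a fixed count can the best sequence $s_1,s_2,\dots$ be?}

Let an inner iteration cost one unit and a product with $V$ cost $c$ units, where $c$ is a positive integer. Then $m$ outer steps require the work
\begin{equation}\label{work}
W=\sum_{k=1}^m(s_k+c).
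\end{equation}
The answer is quite different in the two classical settings.

\emph{Splittings that preserve a cone.} Let $A$ be $K$-monotone, $A=U-V$ be $K$-regular, and $U=F-G$ be $K$-weak regular of either type. Then the choice $s_k=c+1$, which uses no information on the matrices, is within the factor
\[
\mu=2-\frac1{c+1}
\]
of every other choice (Theorem \ref{main} and Corollary \ref{cortwo}). The comparison holds in the cone order after any finite amount of work, and hence also for convergence rates. The factor $\mu$ is exact in two senses. It is the supremum of the ratio between the rates of the best non-stationary and the best stationary scheme (Theorem \ref{gap}). It is also the best guarantee available to any zero-respecting solver, a class that contains adaptive stopping rules and Krylov methods (Theorem \ref{adaptive}). We prove all three statements for any number of outer terms, which covers nested iterations.

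\emph{Symmetric splittings.} Let $A$ be positive definite and let $V$ and $G$ be positive semidefinite. The count $c+1$ is still within the factor $\mu$ of the best stationary rate. But a non-stationary scheme can now reach accuracy $\eps$ in the energy norm with less work than every stationary one, by a factor of order $\log(1/\eps)$. This order is exact, and it occurs for $n=3$ (Theorems \ref{spdupper} and \ref{three}). Large inner counts are not needed for an unbounded gain in rate: three outer steps with $s_k=1,2,3$ can be worth a constant times $n^{\alpha}$ steps with \emph{exact} inner solves, for an absolute $\alpha>0$ (Theorem \ref{cycle}). In contrast with acceleration by long stepsizes \cite{AP}, every step here is a positive semidefinite contraction in the energy inner product.

Several ideas are borrowed. Spending equal amounts on two competing costs is the rent-or-buy principle of online algorithms \cite{KMRS}. Theorem \ref{adaptive} uses the averaging argument of Yao \cite{Yao} and the zero-respecting model of \cite{CDHS}. The estimate in Theorem \ref{spdupper}(ii) is a form of the quantum union bound \cite{Gao,OV}. Behind Theorem \ref{three} is the known fact that products of positive definite matrices can have negative eigenvalues \cite{Ba}. Theorem \ref{cycle} uses discrete fractional integration, a classical example of a sectorial operator whose spectrum is much smaller than its norm.

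Section \ref{prelim} fixes the setting. Section \ref{results} contains the comparison theorem and its sharpness, and Section \ref{symmetric} treats symmetric splittings. Section \ref{ngm} locates the best rate through a next generation matrix, and applies the comparison to the reproduction number computed in \cite{SMM}.

\section{Preliminaries}\label{prelim}

Let $K\subseteq\R^n$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior. We write $x\ge_K0$ for $x\in K$ and $M\ge_K0$ for $MK\subseteq K$. A matrix is \emph{$K$-monotone} if it has a $K$-nonnegative inverse. A splitting $U=F-G$ with $F^{-1}\ge_K0$ is \emph{$K$-regular} if $G\ge_K0$. It is \emph{$K$-weak regular of type I} if $F^{-1}G\ge_K0$, and \emph{of type II} if $GF^{-1}\ge_K0$. The symbols $\rho$, $\preceq$ and $e_i$ denote the spectral radius, the semidefinite order and the coordinate vectors. Logarithms are natural.

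\begin{theorem}\label{cp}\textnormal{(\cite[Theorem 2.2]{CP})}
If $U=F-G$ is a $K$-weak regular splitting of either type, then $U$ is $K$-monotone if and only if $\rho(F^{-1}G)<1$.
\end{theorem}

\begin{lemma}\label{norm}
There are a linear functional $\ell$ and a constant $a\ge1$ such that $a^{-1}\|M\|\le\ell(M)\le a\|M\|$ for all $M\ge_K0$. Consequently:
\begin{enumerate}
\item[(i)] $0\le_KM\le_KM'$ implies $\|M\|\le a^2\|M'\|$ and $\rho(M)\le\rho(M')$;
\item[(ii)] the terms of a series of $K$-nonnegative matrices may be reordered and grouped without changing its convergence or its sum.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $u$ in the interior of $K$ and $\phi$ in the interior of the dual cone, and put $\ell(M)=\phi^TMu$. If $M\ge_K0$ and $\ell(M)=0$, then $Mu=0$. Every element of $K$ lies below a multiple of $u$, so $MK=\{0\}$ and $M=0$. The two bounds follow by compactness. They give (ii) and the norm inequality in (i). Applying the latter to powers gives the inequality for spectral radii.
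\end{proof}

We allow the outer part to consist of several terms. Write
\[
A=F-V_0-V_1-\dots-V_d,\qquad V_0=G,\qquad V=V_1+\dots+V_d .
\]
In Sections \ref{results} and \ref{ngm} the standing hypothesis is the following.
\begin{itemize}
\item[(H)] $A$ and $U=F-G$ are $K$-monotone, $V_1,\dots,V_d\ge_K0$, and $U=F-G$ is a $K$-weak regular splitting of type I or type II.
\end{itemize}
By Theorem \ref{cp}, $\rho(H)<1$ and $\rho(U^{-1}V)<1$. For either type we have
\begin{equation}\label{pos}
H^iF^{-1}=F^{-1}(GF^{-1})^i\ge_K0,\qquad i\ge0.
\end{equation}
Let the positive integer $c_j$ be the cost of a product with $V_j$, $j\ge1$. The product with $V_0$ belongs to the inner iteration, so we set $c_0=0$. Put
\begin{equation}\label{mu}
C=\sum_{j=1}^dc_j,\qquad q_0=1,\qquad q_j=\frac{c_j}{c_j+1}\quad(j\ge1),\qquad \mu=\sum_{j=0}^dq_j .
\end{equation}

\begin{definition}
A \emph{schedule} $\sigma$ is a sequence of sets $J_t\subseteq\{0,\dots,d\}$, $t\ge1$, with $0\in J_t$ for all $t$ and $J_1=\{0,\dots,d\}$. Step $t$ recomputes the products with $V_j$, $j\in J_t$, and reuses the others:
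\begin{equation}\label{iter}
x^{(t)}=F^{-1}\Big(b+\sum_{j=0}^dV_jx^{(\tau_j(t)-1)}\Big),\qquad \tau_j(t)=\max\{i\le t:j\in J_i\}.
\end{equation}
The work of the first $t$ steps is $W_t=\sum_{i\le t}\big(1+\sum_{j\in J_i}c_j\big)$. A schedule is \emph{stationary} if there are periods $s_j$ such that $j\in J_t$ exactly when $t\equiv1\pmod{s_j}$. The \emph{balanced} schedule is the one with $s_j=c_j+1$.
\end{definition}

For $d=1$ and $c=c_1$, this is the scheme \eqref{two} with the work \eqref{work}. The nested iterations of \cite{LRS} correspond to schedules in which every $J_t$ is an initial segment of $\{0,\dots,d\}$.

Subtracting $x^{(0)}$ from all iterates turns \eqref{iter} into the same iteration with initial vector $0$ and right-hand side $b-Ax^{(0)}$. Hence
\begin{equation}\label{err}
A^{-1}b-x^{(t)}=E_t\,(b-Ax^{(0)})
\end{equation}
for an \emph{error matrix} $E_t=E_t^\sigma$. For $d=1$, it equals $T_{s_m}\cdots T_{s_1}A^{-1}$ after $m$ outer steps. The \emph{rate} of $\sigma$ per unit of work is
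\[
\gamma(\sigma)=\liminf_{t\to\infty}\frac{-\log\|E_t^\sigma\|}{W_t},
\]
which does not depend on the norm.

\section{Main Results}\label{results}

We first compare the balanced schedule with an arbitrary one. We then show that the resulting factor cannot be improved.

\subsection{Comparison Results}

For a word $w=w_1\cdots w_k$ in the letters $0,\dots,d$, define
\[
M_w=F^{-1}V_{w_k}F^{-1}\cdots F^{-1}V_{w_1}F^{-1},\qquad |w|=1+\sum_{i=1}^k(c_{w_i}+1).
\]
For the empty word, $M_w=F^{-1}$ and $|w|=1$. Given a schedule and $t\ge1$, let $\cL_t$ be the set of words for which there are steps
\[
2\le t_1<\dots<t_k\le t\qquad\text{with } w_i\in J_{t_i}\text{ for all } i.
\]
It contains the empty word and is closed under deleting letters. Let $\cL_0$ be the empty set. The next lemma says that a word contributes to the iterate exactly once, however many choices of the $t_i$ there are.

\begin{lemma}\label{words}
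Under \textnormal{(H)}, $M_w\ge_K0$ for every $w$, $\sum_wM_w=A^{-1}$, and
\begin{equation}\label{exp}
E_t=\sum_{w\notin\cL_t}M_w .
\end{equation}
\end{lemma}
\begin{proof}
Each $M_w$ is a product of factors $H^iF^{-1}$ and $V_j$ with $j\ge1$. It is therefore $K$-nonnegative by \eqref{pos}. Since $\sum_iH^iF^{-1}=U^{-1}$, the words with exactly $k$ nonzero letters sum to $(U^{-1}V)^kU^{-1}$. Summing over $k$ gives $A^{-1}$. The grouping is allowed by Lemma \ref{norm}.

A word $wj$ belongs to $\cL_t$ if and only if $w\in\cL_{\tau_j(t)-1}$, because its last letter can always be placed at step $\tau_j(t)$. Also, $M_{wj}=F^{-1}V_jM_w$. Thus the vectors $\sum_{w\in\cL_t}M_wb$ satisfy the recursion \eqref{iter} with $x^{(0)}=0$. This proves \eqref{exp}.
\end{proof}

In particular, $E_t$ is $K$-nonnegative and decreases with $t$.

\begin{theorem}\label{main}
Assume \textnormal{(H)}. Let an arbitrary schedule $\sigma$ spend the work $W$ in its first $t$ steps. Then the first $t'=W-C$ steps of the balanced schedule cost at most $\mu W$, and
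\begin{equation}\label{dom}
0\le_KE^{\bal}_{t'}\le_K\sum_{|w|>t'}M_w\le_KE^\sigma_t .
\end{equation}
In particular, if both schedules start from a vector with $b-Ax^{(0)}\ge_K0$, then
\[
x_\sigma^{(t)}\le_Kx_{\bal}^{(t')}\le_KA^{-1}b .
\]
\end{theorem}
\begin{proof}
Let $w\in\cL_t^\sigma$, placed at the steps $t_1,\dots,t_k$. The first step costs $1+C$, and step $t_i$ costs at least $1+c_{w_i}$. Hence $|w|\le W-C=t'$. By Lemma \ref{words}, this gives the last inequality in \eqref{dom}.

Now let $w$ be any word with $|w|\le t'$. In the balanced schedule, put $t_0=1$ and let $t_i$ be the first step after $t_{i-1}$ with $w_i\in J_{t_i}$. Then $t_i-t_{i-1}\le c_{w_i}+1$, so $t_k\le|w|\le t'$. Thus $w\in\cL^{\bal}_{t'}$, which gives the middle inequality.

Finally,
\[
W^{\bal}_{t'}=t'+\sum_{j=1}^dc_j\Big\lceil\frac{t'}{c_j+1}\Big\rceil\le\mu t'+C\le\mu W .
\]
The statement on the iterates follows from \eqref{err}.
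\end{proof}

\begin{corollary}\label{cortwo}
Assume \textnormal{(H)} with $d=1$. Let $s_1,\dots,s_m$ be arbitrary, let $W$ be their work \eqref{work}, and put $k=\lfloor W/(c+1)\rfloor$. Then $k$ outer steps with $c+1$ inner iterations cost at most $\big(2-\frac1{c+1}\big)W$, and
\[
0\le_KT_{c+1}^kA^{-1}\le_KT_{s_m}\cdots T_{s_1}A^{-1}.
\]
Moreover,
\begin{equation}\label{spec}
\rho(T_{c+1})^{W/(c+1)}\le\rho(T_{s_m}\cdots T_{s_1}).
\end{equation}
\end{corollary}
\begin{proof}
The cost is $k(2c+1)\le\mu W$. Since $k(c+1)\ge W-c$, the matrix inequality follows from Theorem \ref{main}. Apply it to $p$ repetitions of $s_1,\dots,s_m$, use Lemma \ref{norm}(i), take $p$-th roots and let $p\to\infty$. This gives \eqref{spec}.
\end{proof}

\begin{remark}
A run of an adaptive stopping rule produces a schedule, so Theorem \ref{main} applies to such rules as well. If the costs $c_j$ are not integers, the same proof works with the periods $\lfloor c_j\rfloor+1$. It gives the factor $1+\sum_jc_j/(\lfloor c_j\rfloor+1)<d+1$.
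\end{remark}

\subsection{Sharpness Results}

In this subsection $K=\R^n_+$ and $F=I$, and the costs $c_1,\dots,c_d$ are arbitrary but fixed. The first result shows that choosing the periods with full knowledge of the matrices does not lower $\mu$.

\begin{theorem}\label{gap}
For every $\mu'<\mu$ there are an irreducible non-singular $M$-matrix $A$, splittings satisfying \textnormal{(H)}, and a schedule $\sigma$ such that $\gamma(\sigma)\ge\mu'\gamma(\sigma')$ for every stationary schedule $\sigma'$.
\end{theorem}
\begin{proof}
Let $m$ be a large multiple of all the numbers $(c_j+1)^2$, and put $m_j=mq_j/(c_j+1)$ for $0\le j\le d$. Consider the word
\[
v=1^{m_1}2^{m_2}\cdots d^{m_d}\,0^{m_0},
\]
and let $n$ be its number of letters. With indices modulo $n$, put $V_je_i=\frac12e_{i+1}$ if $v_i=j$, and $V_je_i=0$ otherwise. Then $A$ is the identity minus one half of a cyclic shift, and (H) holds.

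We have $M_we_i=2^{-k}e_{i+k}$ if $w=v_iv_{i+1}\cdots v_{i+k-1}$, and $M_we_i=0$ for the other words with $k$ letters. By \eqref{exp}, $\|E_t\|_1=2^{-\kappa(t)}$, where $\kappa(t)$ is the largest $k$ such that these words lie in $\cL_t$ for all $i$. Consequently,
\[
v^{p+1}\in\cL_t\ \Longrightarrow\ \kappa(t)\ge pn\ \Longrightarrow\ v^p\in\cL_t .
\]

Let $\sigma$ run periodically through the sets $\{0,v_1\},\dots,\{0,v_n\}$ after its first step. One period costs $\sum_jm_j(c_j+1)=m\mu$. Hence
\[
\gamma(\sigma)\ge\frac{n\log2}{m\mu}.
\]

Let $\sigma'$ have the periods $s_0=1,s_1,\dots,s_d$. The block $j^{m_j}$ spans at least $(m_j-1)s_j$ steps. So $v^p\in\cL_t$ forces $t\ge p\sum_j(m_j-1)s_j$. Also, $W_t\ge t(1+\sum_{j\ge1}c_j/s_j)$. The Cauchy--Schwarz inequality now gives
\[
\frac{n\log2}{\gamma(\sigma')}\ge\Big(\sum_{j=0}^d(m_j-1)s_j\Big)\Big(1+\sum_{j=1}^d\frac{c_j}{s_j}\Big)
\ge\Big(\sqrt{m_0-1}+\sum_{j=1}^d\sqrt{(m_j-1)c_j}\Big)^2 .
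\]
Here $m_0=m$ and $m_jc_j=mq_j^2$. The right-hand side does not depend on the periods, and it equals $(1-o(1))m\mu^2$ as $m\to\infty$. The theorem follows.
\end{proof}

Next we allow a method to react to everything that it computes.

\begin{definition}
A \emph{zero-respecting solver} for a problem with $F=I$ is given $b$. In each step it chooses a set $J\ni0$ and vectors $z_j$, $j\in J$. It pays $1+\sum_{j\in J}c_j$ and receives the products $V_jz_j$. Its choices may depend on earlier answers and on random numbers. Every vector that it submits or outputs must vanish at the coordinates where $b$ and all earlier answers vanish.
\end{definition}

This class contains \eqref{iter}, started at $0$, with any rule for choosing $J_t$ from the computed vectors. It also contains Krylov and Anderson methods that are started at $0$ and built from these products. Call $x$ \emph{$\eps$-accurate} if $\|x-A^{-1}b\|_\infty\le\eps\|A^{-1}b\|_\infty$. Let $W_*$ be the least work with which some schedule, started at $0$, produces such a vector. For $b\ge0$, the balanced schedule needs at most $\mu W_*$ by Theorem \ref{main}.

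\begin{theorem}\label{adaptive}
Let $0<\eps<1$ and $\mu'<\mu$. For every zero-respecting solver there is a problem satisfying \textnormal{(H)}, with a triangular $M$-matrix $A$ and $b\ge0$, on which the expected work needed to output an $\eps$-accurate vector exceeds $\mu'W_*$.
\end{theorem}
\begin{proof}
Index the coordinates by a root $o$, a target $*$, and the pairs $(j,i)$ with $0\le j\le d$ and $1\le i\le N$. Write $(j,0)=o$ and take $b=e_o$. In the \emph{base problem}, $V_je_{(j,i-1)}=e_{(j,i)}$ for $1\le i\le N$, and all other columns of $V_j$ vanish. \emph{Problem $(j,i)$} arises by adding $\eps^{-1}e_*$ to the column $V_je_{(j,i-1)}$. These problems are nonnegative and acyclic, so they satisfy (H).

The solution of problem $(j,i)$ equals $\eps^{-1}$ at the target and $1$ elsewhere. A vector that vanishes at the target is not $\eps$-accurate. On the other hand, use $J_t=\{0,j\}$ for $i$ steps after the first. The resulting iterate is exact at the target and lies in $[0,1]$ elsewhere. Hence $W_*\le1+C+i(c_j+1)$.

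Put $\eta=N^{-1/2}$. Draw $j$ with probability $q_j/\mu$, and then draw $i\in\{1,\dots,N\}$ with
\[
\Pr(i>k\mid j)=e^{-\eta(c_j+1)k},\qquad0\le k<N .
\]
Since $1/(1-e^{-x})\le1+1/x$ for $x>0$, we obtain
\begin{equation}\label{optmean}
\mathbb{E}\,W_*\le\eta^{-1}+2C+2 .
\end{equation}

Fix the random numbers of the solver and run it on the base problem. For $0\le u<N$, let $k_j$ count the products with $V_j$ in the steps completed within work $u$. Then $k_j\le k_0<N$ and
\[
\sum_{j=0}^dq_j(c_j+1)k_j=k_0+\sum_{j=1}^dc_jk_j\le u .
\]
By induction, the $k$-th vector submitted to $V_j$ vanishes at $(j,l)$ for all $l\ge k$. Thus, if $i>k_j$, the run on problem $(j,i)$ coincides with the base run up to work $u$. In that case every output so far vanishes at the target. By Jensen's inequality, the work $W$ of the solver satisfies
\[
\Pr(W>u)\ge\sum_{j=0}^d\frac{q_j}{\mu}\,e^{-\eta(c_j+1)k_j}\ge e^{-\eta u/\mu}.
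\]
Integrate over $0\le u<N$ and average over the random numbers. This gives $\mathbb{E}\,W\ge\mu\eta^{-1}(1-e^{-\sqrt N/\mu})$. By \eqref{optmean}, $\mathbb{E}\,W>\mu'\,\mathbb{E}\,W_*$ for large $N$. So at least one problem $(j,i)$ has the required property.
\end{proof}

\section{Symmetric Splittings}\label{symmetric}

In this section $d=1$, $\mu=2-1/(c+1)$, and (H) is replaced by the following hypothesis.
\begin{itemize}
\item[(S)] $A$, $V$ and $G$ are symmetric, with $A\succ0$, $V\succeq0$ and $G\succeq0$.
\end{itemize}
Errors are measured in the energy norm $\|x\|_A=(x^TAx)^{1/2}$. For $0<\eps<1$, let $W_{\rm opt}(\eps)$ be the least work \eqref{work} of a sequence with $\|T_{s_m}\cdots T_{s_1}\|_A\le\eps$. Define $W_{\rm stat}(\eps)$ in the same way for constant sequences, and $W_{\bal}(\eps)$ for $s_k=c+1$. Clearly $W_{\rm opt}\le W_{\rm stat}\le W_{\bal}$.

\subsection{Upper Bounds}

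Put $S_s=A^{1/2}T_sA^{-1/2}$ and $S_\infty=I-A^{1/2}U^{-1}A^{1/2}$. The latter is similar to $U^{-1}V$, the iteration matrix for exact inner solves.

\begin{lemma}\label{moment}
Under \textnormal{(S)}, the matrices $S_s$ are symmetric and $0\preceq S_\infty\preceq S_s\prec I$. For each unit vector $x$ there is a probability measure $\nu$ on $[0,1]$ such that $x^TS_sx=\int h^s\,d\nu(h)$ for all $s\ge1$. In particular,
\begin{equation}\label{exact}
\rho(U^{-1}V)\le\rho(T_s)=\|T_s\|_A<1 .
\end{equation}
\end{lemma}
\begin{proof}
We have $F\succeq U\succeq A\succ0$. Hence $\widetilde H=I-U^{1/2}F^{-1}U^{1/2}$ satisfies $0\preceq\widetilde H\prec I$, and
\[
P_s^{-1}=(I-H^s)U^{-1}=U^{-1/2}(I-\widetilde H^s)U^{-1/2}.
\]
The vector $z=U^{-1/2}A^{1/2}x$ has $0<\|z\|\le1$, and
\[
x^TS_\infty x=1-\|z\|^2,\qquad x^TS_sx=1-\|z\|^2+z^T\widetilde H^sz .
\]
Take for $\nu$ the spectral measure of $\widetilde H$ at $z$, together with the mass $1-\|z\|^2$ at $1$.
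\end{proof}

\begin{theorem}\label{spdupper}
Assume \textnormal{(S)}. Then
\begin{enumerate}
\item[(i)] $\rho(T_{c+1})^{(s+c)/(c+1)}\le\rho(T_s)$ for every $s\ge1$, so the balanced rate is within the factor $\mu$ of every stationary rate;
\item[(ii)] $W_{\bal}(\eps)\le\mu\,\dfrac{1+\eps}{1-\eps}\Big(1+\log\dfrac1\eps\Big)W_{\rm opt}(\eps)$ for $0<\eps<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\rho(T_{c+1})=1-\beta$, and let $x$ be a corresponding unit eigenvector of $S_{c+1}$. Put $r=\max\{1,s/(c+1)\}$, so that $r\le(s+c)/(c+1)$. Use Lemma \ref{moment}, with monotonicity of $h^s$ if $s\le c+1$ and Jensen's inequality otherwise. This gives $x^TS_sx\ge(1-\beta)^r$, which proves (i). With $B_s=I-S_s$, Bernoulli's inequality also yields
\begin{equation}\label{loss}
x^TB_sx\le\frac{s+c}{c+1}\,\beta .
\end{equation}

For (ii), let $s_1,\dots,s_m$ have work $W$ and reach accuracy $\eps$. Put $y_0=x$ and $y_k=S_{s_k}y_{k-1}$. Since $0\preceq B_s\preceq I$,
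\[
\|y_{k-1}\|^2-\|y_k\|^2=y_{k-1}^T(2B_{s_k}-B_{s_k}^2)y_{k-1}\ge y_{k-1}^TB_{s_k}y_{k-1}.
\]
The Cauchy--Schwarz inequality and \eqref{loss} give
\[
1-\|y_m\|\le1-x^Ty_m=\sum_{k=1}^mx^TB_{s_k}y_{k-1}\le\Big(\frac{\beta W}{c+1}\Big)^{1/2}\big(1-\|y_m\|^2\big)^{1/2}.
\]
As $\|y_m\|\le\eps$, it follows that
\[
\frac{\beta W}{c+1}\ge\frac{1-\eps}{1+\eps}.
\]
The balanced scheme needs at most $\lceil\beta^{-1}\log(1/\eps)\rceil\le\beta^{-1}(1+\log(1/\eps))$ outer steps, each of cost $2c+1$. This proves (ii).
\end{proof}

\subsection{Acceleration Results}

The logarithm in Theorem \ref{spdupper}(ii) cannot be removed. There are problems on which a non-stationary scheme reaches any prescribed accuracy while every stationary one gains only a fixed factor.

\begin{theorem}\label{three}
Let $c\ge1$ and $0<\eps<1$. There are $3\times3$ splittings satisfying \textnormal{(S)}, and a sequence $s_1,\dots,s_m$ with work $W$, such that
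\begin{equation}\label{sep}
\|T_{s_m}\cdots T_{s_1}\|_A\le\eps,\qquad\text{whereas}\qquad\rho(T_s)^{W/(s+c)}\ge e^{-7}\quad\text{for all } s\ge1 .
\end{equation}
Consequently, $W_{\rm stat}(\eps)\ge\frac17\log(1/\eps)\,W_{\rm opt}(\eps)$. Periodic repetition of the sequence gives a rate at least $\frac17\log(1/\eps)$ times that of every stationary scheme.
\end{theorem}
\begin{proof}
\emph{Step 1: a vanishing product of contractions.} Put
\[
v_1=\Big(\frac{\sqrt3}2,\frac12,0\Big)^T,\qquad v_2=\Big(\frac{\sqrt3}2,-\frac12,0\Big)^T,\qquad v_3=\Big(\frac1{\sqrt{32}},0,1\Big)^T,
\]
and $\tau=\frac{32}{33}\log34<3.42$. Define
\[
Y_0=e_3e_3^T,\quad Y_1=I-v_1v_1^T,\quad Y_2=I-v_2v_2^T,\quad Y_3=e^{-\tau v_3v_3^T}=I-\tfrac{16}{17}v_3v_3^T .
\]
The projections $Y_1,Y_2$ fix $e_3$ and preserve $e_3^\perp$. Direct calculation gives $e_1^TY_2Y_1e_1=-1/8$ and $Y_3e_3=(e_3-\sqrt8\,e_1)/17$. Therefore $e_3^TY_3Y_2Y_1Y_3e_3=(1-8/8)/17^2=0$, that is,
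\begin{equation}\label{zero}
Y_0Y_3Y_2Y_1Y_3Y_0=0 .
\end{equation}

\emph{Step 2: approximation by three nested generators.} For $p>0$, let $Z$ be the non-singular matrix with columns $p^2v_1$, $pv_2$, $v_3$. Let $Q_j$ be the orthogonal projection onto the span of $e_j,\dots,e_3$, and put $X_j=ZQ_jZ^T$. Thus
\[
X_3=v_3v_3^T,\qquad X_2=X_3+p^2v_2v_2^T,\qquad X_1=X_2+p^4v_1v_1^T .
\]
For $X,X'\succeq0$, Duhamel's formula gives $\|e^{-X}-e^{-X'}\|_2\le\|X-X'\|_2$. We may therefore drop terms of size $O(1/p)$ from the exponents. As $p\to\infty$, this yields
\[
e^{-X_1/p^3}\to Y_1,\qquad e^{-X_2/p}\to Y_2,\qquad e^{-X_1/p}\to Y_0 .
\]
For the last limit, note that $p^3v_1v_1^T+pv_2v_2^T$ annihilates $e_3$, and its other two eigenvalues tend to infinity. By \eqref{zero}, we can fix $p$ so large that
\begin{equation}\label{six}
\big\|e^{-X_1/p}\,e^{-\tau X_3}\,e^{-X_2/p}\,e^{-X_1/p^3}\,e^{-\tau X_3}\,e^{-X_1/p}\big\|_2<\eps,
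\end{equation}
and that the total time $2\tau+3/p+1/p^3$ is less than $6.9$. Observe that
\begin{equation}\label{slow}
\lambda_{\min}(Z^TZ)=\lambda_{\min}(X_1)\le e_3^TX_1e_3=1 .
\end{equation}

\emph{Step 3: realization by inner iteration counts.} For an integer $k\ge\max\{2,\|Z\|_2^2\}$, put
\[
\eta=k^{-7},\qquad F=I,\qquad U=\diag(k^{-2},k^{-4},k^{-6}),\qquad A=\eta Z^TZ .
\]
Then $G=I-U\succeq0$ and $V=U-A\succeq0$, so (S) holds. Also, $\|T\|_A=\|ZTZ^{-1}\|_2$ for every matrix $T$.

Take $s=k^{2j-1}$ with $j\in\{1,2,3\}$. The $i$-th diagonal entry of $P_s^{-1}/s$ is $s^{-1}\sum_{l<s}(1-k^{-2i})^l$. It lies in $[1-1/k,1]$ if $i\ge j$, and in $[0,1/k]$ if $i<j$. So, as $k\to\infty$,
\[
ZT_sZ^{-1}=I-\eta s\,(X_j+o(1)),\qquad\eta s\to0 .
\]
For a fixed $\tau'>0$, perform $\lceil\tau'/(\eta s)\rceil$ outer steps with this $s$. After conjugation by $Z$, their product tends to $e^{-\tau'X_j}$. Their work is $(\tau'+o(1))/\eta$, because $c/s\to0$. Realize the six factors of \eqref{six} in this way. For large $k$ we obtain the first inequality in \eqref{sep}, with $W\le6.9/\eta$.

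\emph{Step 4: stationary schemes.} For every $s$, we have $P_s^{-1}\preceq\min\{s,k^6\}I$. By \eqref{slow}, $\rho(T_s)\ge1-\xi$ with $\xi=\eta\min\{s,k^6\}\le1/k$. Hence
\[
-\log\rho(T_s)\le\frac{\xi}{1-\xi}\le\frac{\eta s}{1-1/k}.
\]
For $k\ge70$, this gives the second inequality in \eqref{sep}. The two consequences follow from \eqref{sep} and \eqref{exact}.
\end{proof}

Theorems \ref{spdupper} and \ref{three} show that, for $0<\eps\le1/2$, the supremum of $W_{\rm stat}(\eps)/W_{\rm opt}(\eps)$ over all problems satisfying (S) lies between two absolute multiples of $\log(1/\eps)$. We do not determine the best constants.

\begin{remark}
Order three is the smallest in which the gain in rate is unbounded. For $n\le2$, a congruence makes $U=I$ and $F$ diagonal, and a change of sign then makes $V$ entrywise nonnegative. These operations replace the $T_s$ by simultaneously similar matrices. The new splittings satisfy (H) with $K=\R^n_+$, so \eqref{spec} holds. On the other hand, for $\eps<e^{-7}$ the splittings of Theorem \ref{three} violate \eqref{spec}. They therefore satisfy (H) for no proper cone.
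\end{remark}

The preceding construction uses very large inner counts and slowly convergent inner iterations. In higher dimensions, neither is necessary. The next result should be compared with \eqref{exact}, by which no stationary scheme does better per outer step than exact inner solves.

\begin{theorem}\label{cycle}
There are absolute constants $\alpha,\kappa>0$ with the following property. For every $N\ge1$ there are splittings of order $3N$ satisfying \textnormal{(S)}, with $\rho(H)=3/4$ and $\rho(U^{-1}V)>0$, such that
\[
\rho(T_3T_2T_1)\le\rho(U^{-1}V)^{\kappa N^\alpha}.
\]
\end{theorem}
\begin{proof}
We take $U=I$ and $F=(I-H)^{-1}$, where $0\preceq H\prec I$. Then (S) holds whenever $0\prec A\preceq I$. With $R_k=I-H^k$, we have $T_k=I-R_kA$ and $T_3T_2T_1=I-R(A)A$, where
\[
R(A)=R_1+R_2+R_3-R_2AR_1-R_3AR_2-R_3AR_1+R_3AR_2AR_1 .
\]
This polynomial is also defined for singular $A$.

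\emph{Step 1: the cycle produces a nonsymmetric block.} Consider first order three, with
\[
H=H_0=\frac14\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix},\qquad A=e_3e_3^T,\qquad R=R(e_3e_3^T).
\]
The eigenvalues of $H_0$ are $0$, $1/4$ and $3/4$.

For $f\ne0$, the steps $x_k=x_{k-1}+R_kg_k$, with $g_k=f-Ax_{k-1}$ and $x_0=0$, end at $x_3=Rf$. Step $k$ lowers $x^TAx-2f^Tx$ by $g_k^T(2R_k-R_kAR_k)g_k\ge g_k^TR_kg_k$. Hence $2f^TRf\ge f^TR_1f>0$. It follows that $R$ is non-singular, and that the leading $2\times2$ block $\Gamma_0$ of $R^{-1}$ has a positive definite symmetric part.

We claim that $\Gamma_0$ is not symmetric. Put $a_k=R_ke_3$ and $h_k=e_3^TH_0^ke_3\in[0,1)$. Then
\[
R=R_1+R_2+R_3-a_2a_1^T-a_3a_2^T-h_2a_3a_1^T,\qquad Re_3=a_1+h_1a_2+h_1h_2a_3 .
\]
The vectors $e_3,H_0e_3,H_0^2e_3$ are independent and $I-H_0$ is non-singular. So $a_1,a_2,a_3$ are independent. Define $y,y'\in\R^3$ by
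\[
(a_k^Ty)_{k=1}^3=(-h_1,1,0),\qquad(a_k^Ty')_{k=1}^3=(0,-h_2,1).
\]
Substitution gives
\[
y^TRe_3=y'^TRe_3=0,\qquad y^TRy'-y'^TRy=1 .
\]
Thus $u=R^Ty$ and $u'=R^Ty'$ are orthogonal to $e_3$, and $u'^TR^{-1}u-u^TR^{-1}u'=1$. This proves the claim.

Hence $\Gamma_0$ is congruent to $\left(\begin{smallmatrix}1&\theta\\-\theta&1\end{smallmatrix}\right)$ for some $\theta>0$. Define $\alpha\in(0,1)$ by $\tan(\pi\alpha/2)=\theta$, and let
\[
\Sigma=\{\zeta\in\mathbb{C}:|\operatorname{Im}\zeta|\le\theta\operatorname{Re}\zeta\},\qquad\Gamma=\Gamma_0\otimes I_N .
\]
Then $z^*\Gamma z\in\Sigma\setminus\{0\}$ for all complex $z\ne0$.

\emph{Step 2: a matrix $D\succ0$ with $\rho(D\Gamma)\le2$ and $\|D\|_2\ge\kappa_0N^\alpha$.} Let $X$ be the $N\times N$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-\zeta)^{-\alpha}$. Its only eigenvalue is $1$. For $z=(z_0,\dots,z_{N-1})^T\in\mathbb{C}^N$,
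\[
z^*Xz=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\varphi})^{-\alpha}\Big|\sum_kz_ke^{ik\varphi}\Big|^2d\varphi\in\Sigma,
\]
because the symbol is integrable and takes its values in $\Sigma$. The sum of the entries of $X$ is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{-\alpha-2}$, which has order $N^{1+\alpha}$. So $\|X\|_2$ is at least an absolute positive constant times $N^\alpha$.

Let $X_+$ and $X_-$ be the symmetric and skew-symmetric parts of $X$. The sector condition shows that the Hermitian matrix $X_++(i/\theta)X_-$ is positive semidefinite. Write it as $\Psi^*\Psi$, with $\Psi=\Psi_1+i\Psi_2$ and real $N\times N$ matrices $\Psi_1,\Psi_2$. Comparing real and imaginary parts gives
\[
\begin{pmatrix}\Psi_1\\\Psi_2\end{pmatrix}^T\begin{pmatrix}I&\theta I\\-\theta I&I\end{pmatrix}\begin{pmatrix}\Psi_1\\\Psi_2\end{pmatrix}=X_++X_-=X .
\]
By congruence, there is a real $2N\times N$ matrix $\Phi$ with $\Phi^T\Gamma\Phi=X$. Therefore $\rho(\Phi\Phi^T\Gamma)=1$ and $\|\Phi\Phi^T\|_2\ge\|X\|_2/\|\Gamma_0\|_2$. For a sufficiently small $\xi>0$, the matrix $D=\Phi\Phi^T+\xi I$ has the stated properties, with an absolute $\kappa_0>0$.

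The matrix $D\Gamma$ is similar to $D^{1/2}\Gamma D^{1/2}$, so each of its eigenvalues $\lambda$ lies in $\Sigma\setminus\{0\}$. Since $|\lambda|\le2$, we get
\begin{equation}\label{real}
\operatorname{Re}(1/\lambda)\ge2\kappa_1,\qquad\kappa_1=\tfrac14\cos(\pi\alpha/2).
\end{equation}

\emph{Step 3: the system.} Let $H=H_0\otimes I_N$ and $A=\diag(\delta D^{-1},I_N)$, with $\delta>0$ small. Then (S) holds, and
\[
\rho(U^{-1}V)=1-\delta/\|D\|_2\ge e^{-2\delta/\|D\|_2}.
\]
Put $T=T_3T_2T_1$ and let $\delta\to0$. Then $R(A)\to R\otimes I_N$, so
\[
\delta(I-T)^{-1}=\delta A^{-1}R(A)^{-1}\longrightarrow\diag(D,0)\,(R^{-1}\otimes I_N)=\begin{pmatrix}D\Gamma&*\\0&0\end{pmatrix}.
\]
Thus $2N$ eigenvalues of $T$, counted with multiplicity, have the form $1-\delta/\lambda+o(\delta)$, where $\lambda$ is an eigenvalue of $D\Gamma$. The limit of $T$ itself is block upper triangular, with diagonal blocks $I_{2N}$ and $h_1h_2h_3I_N$. So its other $N$ eigenvalues tend to $h_1h_2h_3<1$. By \eqref{real}, for sufficiently small $\delta$,
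\[
\rho(T)\le e^{-\kappa_1\delta}\le\rho(U^{-1}V)^{\kappa_1\|D\|_2/2}.
\]
The theorem follows with $\kappa=\kappa_0\kappa_1/2$.
\end{proof}

\begin{remark}
The cycle $1,2,3$ costs $6+3c\le6(1+c)$. By \eqref{exact}, its rate is therefore at least $\kappa N^\alpha/6$ times that of every stationary scheme, whatever the value of $c$. No cycle of length two can beat exact inner solves. Indeed, for positive semidefinite matrices, $\rho(XY)=\|Y^{1/2}XY^{1/2}\|_2$ is monotone in each factor. Lemma \ref{moment} then gives $\rho(T_sT_{s'})\ge\rho(U^{-1}V)^2$.
\end{remark}

\section{Next Generation Matrix}\label{ngm}

We return to hypothesis (H), with any $d\ge1$. Think of a product with $V_j$, $j\ge1$, as the start of a new generation, and of work as time. For $z\ge1$ with $z\rho(H)<1$, define
\[
\mathcal N(z)=\Big(\sum_{j=1}^dz^{c_j+1}V_j\Big)(F-zG)^{-1}.
\]
The matrix $\mathcal N(1)=VU^{-1}$ has the form of a next generation matrix \cite{DHM}. Put
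\[
\gamma^\circ=\log\sup\{z\ge1:\ z\rho(H)<1,\ \rho(\mathcal N(z))<1\}\in(0,\infty].
\]
This is the analogue of the Euler--Lotka relation between growth rates and generation intervals in an epidemic \cite{WL}. It determines the best rate over all schedules up to the factor $\mu$.

\begin{theorem}\label{lotka}
Under \textnormal{(H)}, every schedule $\sigma$ satisfies $\gamma(\sigma)\le\gamma^\circ\le\mu\,\gamma(\bal)$.
\end{theorem}
\begin{proof}
Let $z>1$ and consider the series $\sum_wz^{|w|}M_w$. The words without nonzero letters contribute $z\sum_i(zH)^iF^{-1}$. This converges exactly when $z\rho(H)<1$, and its sum is then $z(F-zG)^{-1}$. In that case the words with $k$ nonzero letters contribute $z(F-zG)^{-1}\mathcal N(z)^k$. By Lemma \ref{norm}(ii), the whole series converges exactly when $z\rho(H)<1$ and $\rho(\mathcal N(z))<1$.

Put $E_t^\circ=\sum_{|w|>t}M_w$. We have
\[
\sum_{t\ge0}z^t\,\ell(E_t^\circ)=\sum_w\frac{z^{|w|}-1}{z-1}\,\ell(M_w).
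\]
So the power series on the left has radius of convergence $e^{\gamma^\circ}$. Equivalently,
\[
\liminf_{t\to\infty}\frac{-\log\|E_t^\circ\|}{t}=\gamma^\circ .
\]
Since $\ell(E_t^\circ)$ is nonincreasing, the lower limit is the same along any increasing sequence of integers with bounded gaps, such as $W_t-C$. The proof of Theorem \ref{main} gives
\[
E^\circ_{W_t-C}\le_KE_t^\sigma,\qquad E_t^{\bal}\le_KE_t^\circ,\qquad W_t^{\bal}\le\mu t+C .
\]
Both inequalities of the theorem now follow from Lemma \ref{norm}(i).
\end{proof}

In the pandemic model of \cite{SMM}, the reproduction number is $R_0=\rho(A^{-1}B)$, where $A$ is the transition matrix and $B\ge0$ describes new infections. It is computed by applying the two-stage scheme to $AX=B$. Theorem \ref{main} shows how to choose the inner counts for this task.

\begin{corollary}
Assume \textnormal{(H)} and $B\ge_K0$. Apply \eqref{iter} to $AX=B$ with $X^{(0)}=0$, using a common schedule for all columns. If some schedule produces $X$ with work $W$, then the balanced schedule produces, with work at most $\mu W$, a matrix $X_{\bal}$ such that
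\[
\rho(X)\le\rho(X_{\bal})\le R_0 .
\]
In particular, if some schedule certifies $R_0>1$ through $\rho(X)>1$, then the balanced schedule does so with at most $\mu$ times the work.
\end{corollary}
\begin{proof}
We have $X=(A^{-1}-E_t)B$. Lemma \ref{words} and Theorem \ref{main} give $0\le_KX\le_KX_{\bal}\le_KA^{-1}B$. Now apply Lemma \ref{norm}(i).
\end{proof}

\end{document}
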